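\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks[4]

\title{A Kalman rank condition for heat equations\\ coupled at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the null controllability of $N$ heat equations with the same diffusivity, set on a smooth bounded domain of any dimension. They are coupled along the whole boundary by the condition $\partial_\nu Y=sSY$, where $S$ is a constant matrix and $s$ is a smooth positive function. When the equations share their reaction coefficient, we prove that the system is null controllable, in any time $T$ and from any interior open set, if and only if $S$ and the input matrix satisfy the Kalman rank condition. The cost is at most $Ce^{C/T}$. The same holds for a control acting on the whole boundary or, for analytic data, on any open set that meets every component of the boundary.
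\\
We also treat reaction matrices that preserve the Kalman flag, which covers heat-heat cascades with distinct reaction coefficients. The rank condition then implies that at most finitely many modes are uncontrollable, and that they are the only obstruction to null controllability. An example shows that general reaction matrices create other obstructions. As an application, finitely many copies of a heat equation, with pairwise distinct Dirichlet, Neumann or constant Robin conditions, can be steered to zero by one and the same interior control.
\end{abstract}

\section{Introduction}\label{sec:intro}

Parabolic systems with fewer controls than equations are best understood when the coupling acts where the control does. For constant coupling matrices and interior controls, null controllability on a smooth domain is characterized by a Kalman rank condition \cite{ABDG,LZ}. Much less is known when control and coupling are apart. In dimension one, a positive minimal time may appear \cite{ABGT,LPT3}. In higher dimension, the published positive results typically assume a geometric control condition \cite{AL,RdT} or a product geometry \cite{BBGO,BB}.
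\\[2mm]
This paper is concerned with couplings that act in the boundary conditions. On an interval, the stabilization of such systems is studied in \cite{KG,LPT1,LPT2,TWK}, and their null controllability in \cite{BBH}. Our starting point is the work \cite{LPT1} of Lhachemi, Prieur and Tr\'elat. They consider two heat equations with reaction coefficients $a$ and $b$, the flux of one being proportional to the trace of the other. By computing the eigenelements of this cascade, they show that all modes are controllable when the input is away from the coupling. When the input is collocated with the coupling, finitely many modes are lost for some exceptional values $a\neq b$, and infinitely many are lost for $a=b$. They point to higher dimension as a further direction. There, the eigenelements are in general not explicit, and the eigenvalues satisfy no gap condition.

Two multidimensional results are close to our subject. Burq and Moyano \cite{BM} prove that a Dirichlet and a Neumann heat equation can be steered to zero by the same interior control. They view the pair as a single equation on the doubled domain, which is specific to these two boundary conditions. For wave equations with coupled Robin conditions, Li and Rao \cite{LR} study approximate boundary controllability by Kalman-type criteria, and exact controllability with as many controls as equations is proved in \cite{LLR}.
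\\[2mm]
Let $\Omega\subset\R^d$, $d\geq1$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. In this paper, we consider the system with interior control
\begin{subequations}\label{eq:sysI}
\begin{align}
&\partial_tY=\Delta Y+A(x)Y+\mathbf 1_\omega Bu &&\text{in }(0,T)\times\Omega,\\
&\partial_\nu Y=s(x)SY &&\text{on }(0,T)\times\Gamma,
\end{align}
\end{subequations}
and the system with collocated boundary control
\begin{subequations}\label{eq:sysB}
\begin{align}
&\partial_tY=\Delta Y+A(x)Y &&\text{in }(0,T)\times\Omega,\\
&\partial_\nu Y=s(x)SY+\mathbf 1_{\Gamma_0}Bu &&\text{on }(0,T)\times\Gamma,
\end{align}
\end{subequations}
with $Y(0)=Y_0\in\cH=L^2(\Omega;\R^N)$. Throughout,
\[
S\in\R^{N\times N},\qquad B\in\R^{N\times m},\qquad A\in L^\infty(\Omega;\R^{N\times N}),\qquad s\in C^\infty(\Gamma),\quad s>0 .
\]
The control $u$ belongs to $L^2((0,T)\times O;\R^m)$, and we work in one of the following three settings.
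\begin{itemize}
\item[(a)] System \eqref{eq:sysI}, where $O=\omega$ is any nonempty open subset of $\Omega$.
\item[(b)] System \eqref{eq:sysB}, where $O=\Gamma_0=\Gamma$.
\item[(c)] System \eqref{eq:sysB}, where $O=\Gamma_0$ is any open subset of $\Gamma$ that meets every connected component of $\Gamma$. Here $\Gamma$ and $s$ are real analytic, and $A$ is real analytic near $\overline\Omega$.
\end{itemize}
The system is null controllable in time $T$ if, for every $Y_0$, some control achieves $Y(T)=0$. The Kalman flag is the sequence of subspaces $K_j=\operatorname{Ran}[B,SB,\ldots,S^jB]$, $j\geq0$. We consider the two conditions
\begin{gather}
\operatorname{rank}\,[B,SB,\ldots,S^{N-1}B]=N,\tag{K}\label{K}\\
A(x)K_j\subset K_j\quad\text{for all $j\geq0$ and almost all $x\in\Omega$}.\tag{F}\label{F}
\end{gather}
Our main results can be summarized as follows (see Theorems~\ref{thm:general} and~\ref{thm:kalman} for the full statements).

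\begin{theorem}
Consider any of the settings {\rm(a)}, {\rm(b)}, {\rm(c)}, and let $T>0$.
\begin{enumerate}
\item If $A=a(x)\Id$, then the system is null controllable in time $T$ if and only if \eqref{K} holds.
\item Under \eqref{K} and \eqref{F}, the initial data that can be steered to zero in time $T$ form a closed subspace of finite codimension, independent of $T$. On this subspace the control cost is at most $Ce^{C/T}$. It is the whole of $\cH$ if and only if every mode is controllable.
\end{enumerate}
\end{theorem}

The first item is the counterpart, for boundary couplings, of the Kalman theorem of \cite{ABDG} in the case of equal diffusivities. In setting (a) the control may be far from the coupling, yet no geometric condition is imposed on $\omega$ and there is no minimal time. The matrix $S$ may have Jordan blocks or nonreal eigenvalues. To our knowledge, no such characterization was available on general domains in dimension $d\geq2$.

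A nilpotent $S$ gives multidimensional versions of the cascades of \cite{LPT1} (Corollary~\ref{cor:cascade}). A diagonal $S$ leads to the simultaneous control of any finite number of Dirichlet, Neumann and Robin problems (Corollary~\ref{cor:simult}). For the Laplacian and open control sets, this contains the result of \cite{BM}. The positivity of $s$ and the condition \eqref{F} cannot be dropped from the theorem (Remark~\ref{rem:sign} and Example~\ref{ex:disk}).
\\[2mm]
The proof rests on two arguments. The first one concerns the wave system with the same boundary coupling. An energy identity between consecutive levels of the Kalman flag has a boundary term of definite sign, and this propagates the observation along the flag. Working with one regularity level per component is an idea of Alabau-Boussouira \cite{Alabau}, developed there for interior couplings.

The second argument carries the information from $\omega$ to $\Gamma$. The observed component of the adjoint state satisfies no boundary condition of its own. In general, the trace of such a function depends on its interior values only in a logarithmic way, which is too weak for null controllability. However, the wave estimate bounds the tangential gradient of this trace by a derivative in an auxiliary variable. We insert this bound in a Carleman estimate and iterate over nested intervals of the auxiliary variable, which restores H\"older stability. The role played by tangential frequencies is reminiscent of Carleman estimates at interfaces \cite{LRR}. The other tools are classical and are credited where they are used.
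\\[2mm]
The plan is the following. Section~\ref{sec:spectral} puts the adjoint operator in normal form and studies the controllability of its modes. Section~\ref{sec:wave} is devoted to the wave system. The main theorems are proved in Section~\ref{sec:null}. Section~\ref{sec:appl} contains applications and counterexamples, and Section~\ref{sec:conclusion} concludes. The Carleman estimate is proved in Appendix~\ref{app}.

\section{Spectral analysis}\label{sec:spectral}

We write $\Vert\cdot\Vert$ for the norm of $\cH$, $\Vert\cdot\Vert_Q$ for the $L^2$ norm on a set $Q$, and $\nabla_\Gamma$ for the tangential gradient. Spaces are complexified when needed. The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on $T$ or on the solution.

\subsection{Adjoint operator and normal form}

The adjoint of the generator of \eqref{eq:sysI}-\eqref{eq:sysB} is
\[
\cL f=\Delta f+A^\top f,\qquad D(\cL)=\{f\in H^2(\Omega;\R^N)\mid \partial_\nu f=sS^\top f\text{ on }\Gamma\}.
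\]
Replacing $A$ by $A-c\,\Id$ amounts to multiplying $Y$ and $u$ by $e^{-ct}$. This affects neither our assumptions nor the controllability statements, for which it suffices to consider $T\leq1$. In their proofs we fix $c$ as in the next lemma and keep the notation $A$.

\begin{lemma}\label{lem:operator}
If $c$ is large enough, then $\cL$ is invertible, $\Vert f\Vert_{H^2}\leq C\Vert\cL f\Vert$ on $D(\cL)$, and $\cL$ generates an analytic semigroup with $\Vert e^{z\cL}\Vert\leq1$ for $|\arg z|<\pi/4$. Moreover, the operator $\bA(f,g)=(g,\cL f)$, of domain $D(\cL)\times H^1(\Omega;\R^N)$, is injective and generates a $C_0$-group on $\cE=H^1(\Omega;\R^N)\times\cH$.
\end{lemma}

\begin{proof}
The operator $-\cL$ is associated with the form $\Vert\nabla f\Vert_\Omega^2-\int_\Omega A^\top f\cdot\bar f-\int_\Gamma sS^\top f\cdot\bar f$. Since $\Vert f\Vert_\Gamma^2\leq\varepsilon\Vert\nabla f\Vert_\Omega^2+C_\varepsilon\Vert f\Vert^2$, for large $c$ this form is coercive and takes its values in the sector $|\arg z|\leq\pi/4$. Together with elliptic regularity, this gives the first claims.

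Take $r\in C^\infty(\overline\Omega)$ with $r=0$ and $\partial_\nu r=s$ on $\Gamma$. The change of unknown $f=e^{rS^\top}\tilde f$ turns $\cL$ into the Neumann Laplacian plus a first-order operator with bounded coefficients. Hence $\bA$ is similar to a bounded perturbation of the generator of the Neumann wave group.
\end{proof}

For $f\in\cH$ we set $\Phi(t)=e^{t\cL}f$. The weak solutions $Y\in C([0,T];\cH)\cap L^2(0,T;H^1)$ of \eqref{eq:sysI} and \eqref{eq:sysB} satisfy
\begin{equation}\label{eq:duality}
\langle Y(T),f\rangle=\langle Y_0,\Phi(T)\rangle+\int_0^T\!\!\int_Ou(T-t)\cdot B^\top\Phi(t).
\end{equation}

From now until Theorem~\ref{thm:general} included, we assume \eqref{K} and \eqref{F}. Let $n$ be the least integer such that $K_n=\R^N$. For $0\leq j\leq n$, let $\Pi_j$ be the orthogonal projection onto $E_j=K_j\cap K_{j-1}^\perp$, where $K_{-1}=\{0\}$. For a vector $\xi$ we write $\xi_j=\Pi_j\xi$. Note that $|B^\top\xi|$ and $|\xi_0|$ are equivalent seminorms.

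\begin{lemma}\label{lem:normal}
There are injective linear maps $R_j:E_{j+1}\to E_j$, $0\leq j<n$, such that
\begin{equation}\label{eq:normal}
\Pi_jS^\top\xi=R_j\xi_{j+1}+\sum_{i\leq j}\Pi_jS^\top\xi_i,\qquad \Pi_jA^\top\xi=\sum_{i\leq j}\Pi_jA^\top\xi_i,\qquad 0\leq j\leq n,
\end{equation}
where the term $R_j\xi_{j+1}$ is absent for $j=n$.
\end{lemma}

\begin{proof}
Since $SK_j\subset K_{j+1}$, we have $\Pi_iS\Pi_j=0$ for $i>j+1$. Since $K_{j+1}=K_j+SE_j$, the map $\Pi_{j+1}S:E_j\to E_{j+1}$ is onto, and we let $R_j$ be its transpose. By \eqref{F}, $\Pi_iA\Pi_j=0$ for $i>j$. Transposing these relations gives \eqref{eq:normal}.
\end{proof}

\subsection{Controllability of the modes}

We say that every mode is controllable if the Fattorini--Hautus test holds:
\begin{equation}\tag{H}\label{H}
\text{no eigenfunction $f$ of $\cL$ satisfies $B^\top f=0$ on $O$.}
\end{equation}
We use the classical unique continuation property. A vector-valued function $g\in H^2(\Omega)$ with $|\Delta g|\leq C|g|$ is zero if it vanishes on a nonempty open set, or if $g=\partial_\nu g=0$ on $\Gamma$.

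\begin{lemma}\label{lem:hautus}
If $A=a(x)\Id$, then \eqref{H} holds for $O=\Gamma$ and for $O=\omega$. If $n\leq1$, then \eqref{H} holds for $O=\omega$.
\end{lemma}

\begin{proof}
Let $\cL f=\lambda f$. If $f_0=0$ on $\omega$, then $f_0=0$ on $\Omega$, because $|\Delta f_0|\leq C|f_0|$ by \eqref{eq:normal}. In particular $f_0=\partial_\nu f_0=0$ on $\Gamma$. If $n=0$, then $f=0$. If $n=1$, then $sR_0f_1=\partial_\nu f_0=0$ on $\Gamma$. Hence $f=0$ and $\partial_\nu f=sS^\top f=0$ on $\Gamma$, so that $f=0$.

It remains to show that $f=0$ when $A=a\,\Id$ and $f_0=0$ on $\Gamma$. Assume that $f_0,\ldots,f_{j-1}$ vanish on $\Gamma$, with $1\leq j\leq n$, and set $g=R_{j-1}f_j$. Then $\partial_\nu f_{j-1}=sg$ on $\Gamma$, and both $f_{j-1}$ and $g$ are annihilated by $\Delta+a-\lambda$. If $\lambda\notin\R$, then $f_{j-1}=0$ because the Dirichlet problem is selfadjoint, and so $g=0$ on $\Gamma$. If $\lambda\in\R$, Green's formula gives
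\[
\int_\Gamma s|g|^2=\int_\Gamma\partial_\nu f_{j-1}\cdot\bar g=\int_\Gamma f_{j-1}\cdot\partial_\nu\bar g=0 .
\]
In both cases $f_j=0$ on $\Gamma$. By induction $f=0$ on $\Gamma$, hence $\partial_\nu f=0$ on $\Gamma$ and $f=0$.
\end{proof}

\section{Observability of the associated wave system}\label{sec:wave}

In this section we study
\begin{equation}\label{eq:wave}
\ddot w=\Delta w+A^\top w\ \text{ in }\R\times\Omega,\qquad \partial_\nu w=sS^\top w\ \text{ on }\R\times\Gamma,\qquad (w,\dot w)(0)=X .
\end{equation}
The time variable of \eqref{eq:wave} is denoted by $\sigma$, and a dot stands for $\partial_\sigma$. We set $I_L=(-L,L)$, $Q_L=I_L\times\Omega$ and $\Sigma_L=I_L\times\Gamma$.

\subsection{A scalar estimate}

We rely on the following bound: for all $k\in\R$ and $g\in H^2(\Omega)$,
\begin{equation}\label{eq:BSW}
\Vert\nabla g\Vert_\Omega+|k|\,\Vert g\Vert_\Omega\leq C\big(\Vert(\Delta+k^2)g\Vert_\Omega+\Vert\partial_\nu g\Vert_\Gamma+(1+|k|)\Vert g\Vert_\Gamma\big).
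\end{equation}
It holds on every bounded smooth domain. Indeed, Baskin, Spence and Wunsch \cite[Theorem~1.8]{BSW} deduce from \cite{BLR} that the left-hand side is at most $C(\Vert(\Delta+k^2)g\Vert_\Omega+\Vert\partial_\nu g-ikg+g\Vert_\Gamma)$. Their theorem is stated for $d=2,3$ and, as they point out in their introduction, it holds for all $d\geq2$. For $d=1$, \eqref{eq:BSW} follows from $(|g'|^2+k^2|g|^2)'=2\operatorname{Re}\,(g''+k^2g)\bar g'$.

\begin{lemma}\label{lem:scalar}
Let $L\geq2$, $v\in C^2([-L,L];H^2(\Omega))$ and $e(\sigma)=\Vert\dot v(\sigma)\Vert_\Omega^2+\Vert\nabla v(\sigma)\Vert_\Omega^2$. Then, with $C$ independent of $L$,
\begin{align}
\int_{I_L}e&\leq C\Big(\sup_{I_L}e+\Vert\ddot v-\Delta v\Vert_{Q_L}^2+\Vert v\Vert_{Q_L}^2+\Vert\partial_\nu v\Vert_{\Sigma_L}^2+\Vert\dot v\Vert_{\Sigma_L}^2+\Vert v\Vert_{\Sigma_L}^2\Big),\label{eq:scalar}\\
\Vert\nabla_\Gamma v\Vert_{\Sigma_L}^2&\leq\Vert\dot v\Vert_{\Sigma_L}^2+\Vert\partial_\nu v\Vert_{\Sigma_L}^2+C\Big(L\sup_{I_L}e+\Vert\ddot v-\Delta v\Vert_{Q_L}^2\Big).\label{eq:rellich}
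\end{align}
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(I_L)$ equal to $1$ on $I_{L-1}$, with $C^2$ norm bounded independently of $L$. Apply \eqref{eq:BSW} to the Fourier transform of $\chi v$ with respect to $\sigma$, and use Plancherel's theorem. We have $(\partial_\sigma^2-\Delta)(\chi v)=\chi(\ddot v-\Delta v)+2\dot\chi\dot v+\ddot\chi v$. Both $\Vert\dot\chi\dot v\Vert_{Q_L}^2$ and the integral of $e$ over $I_L\setminus I_{L-1}$ are at most $C\sup e$. This gives \eqref{eq:scalar}.

Let $h$ be a smooth vector field equal to $\nu$ on $\Gamma$. Multiplying $\ddot v-\Delta v$ by $2h\cdot\nabla v$ gives Rellich's identity
\begin{multline*}
\int_{\Sigma_L}\big(\dot v^2+(\partial_\nu v)^2-|\nabla_\Gamma v|^2\big)=2\Big[\int_\Omega\dot v\,h\cdot\nabla v\Big]_{-L}^L\\
+\int_{Q_L}\Big((\dot v^2-|\nabla v|^2)\operatorname{div}h+2\,Dh\,\nabla v\cdot\nabla v-2(\ddot v-\Delta v)\,h\cdot\nabla v\Big),
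\end{multline*}
from which \eqref{eq:rellich} follows.
\end{proof}

\subsection{Propagation along the Kalman flag}

For $X\in D(\bA^\infty)$, the solution of \eqref{eq:wave} belongs to $C^\infty(\R;D(\cL))$. We define
\[
v_j=\partial_\sigma^{\,n-j}w_j,\qquad 0\leq j\leq n .
\]
By Lemma~\ref{lem:normal},
\begin{equation}\label{eq:vj}
\ddot v_j-\Delta v_j=F_j\ \text{ in }\R\times\Omega,\qquad \partial_\nu v_j=sR_j\dot v_{j+1}+G_j\ \text{ on }\R\times\Gamma,
\end{equation}
where $F_j=\sum_{i\leq j}\Pi_jA^\top\partial_\sigma^{\,n-j}w_i$ and $G_j=s\sum_{i\leq j}\Pi_jS^\top\partial_\sigma^{\,n-j}w_i$. Again, the term containing $R_j$ is absent for $j=n$.

\begin{lemma}\label{lem:flag}
There exists $L_0\geq2$ such that, for all $L\geq L_0$ and $X\in D(\bA^\infty)$,
\begin{equation}\label{eq:weakobs}
\Vert X\Vert_\cE+\Vert\nabla_\Gamma v_0\Vert_{\Sigma_L}\leq C_L\big(\Vert\dot v_0\Vert_{\Sigma_L}+\Vert w\Vert_{Q_L}+\Vert w\Vert_{\Sigma_L}\big),
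\end{equation}
where $C_L$ is locally bounded with respect to $L$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $L\geq2$. Let $e_j=\Vert\dot v_j\Vert_\Omega^2+\Vert\nabla v_j\Vert_\Omega^2$, and define
\begin{gather*}
\alpha_j=\sup_{I_L}\sqrt{e_j},\qquad \beta_j=\Vert\dot v_j\Vert_{\Sigma_L},\qquad M=\max_{0\leq j\leq n}\max(\alpha_j,\beta_j),\\
\ell=\sum_{i=0}^n\sum_{p=0}^{n-i}\big(\Vert\partial_\sigma^pw_i\Vert_{Q_L}+\Vert\partial_\sigma^pw_i\Vert_{\Sigma_L}\big).
\end{gather*}
Since $n-j\leq n-i$ for $i\leq j$, we have $\Vert F_j\Vert_{Q_L}+\Vert G_j\Vert_{\Sigma_L}\leq C\ell$. Hence $\Vert\partial_\nu v_j\Vert_{\Sigma_L}\leq C(M+\ell)$.
\\[2mm]
We first prove that, for large $L$,
\begin{equation}\label{eq:M}
M\leq C(\beta_0+\sqrt L\,\ell).
\end{equation}
By homogeneity we may assume that $M=1$. We may also assume that $\ell\leq1$, since otherwise \eqref{eq:M} is obvious. Set $\delta=\beta_0+L^{-1}+\sqrt L\,\ell$.

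By \eqref{eq:scalar}, the mean of $e_j$ over $I_L$ is at most $C/L$. The energy identity
\[
\dot e_j=2\int_\Gamma\partial_\nu v_j\cdot\dot v_j+2\int_\Omega F_j\cdot\dot v_j
\]
shows that the oscillation of $e_j$ on $I_L$ is at most $C(\beta_j+\sqrt L\,\ell)$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_j^2\leq C(\beta_j+\delta),\qquad 0\leq j\leq n .
\end{equation}
Now let $1\leq j\leq n$ and $R=R_{j-1}$. We have
\begin{multline*}
\frac{\mathrm d}{\mathrm d\sigma}\int_\Omega\big(\dot v_{j-1}\cdot R\dot v_j+\nabla v_{j-1}:\nabla Rv_j\big)\\
=\int_\Gamma\big(\partial_\nu v_{j-1}\cdot R\dot v_j+\dot v_{j-1}\cdot R\,\partial_\nu v_j\big)+\int_\Omega\big(F_{j-1}\cdot R\dot v_j+\dot v_{j-1}\cdot RF_j\big).
\end{multline*}
By \eqref{eq:vj}, the first boundary integrand equals $s|R\dot v_j|^2+G_{j-1}\cdot R\dot v_j$. We integrate over $I_L$. The left-hand side contributes at most $C\alpha_{j-1}\alpha_j$, the second boundary term at most $C\beta_{j-1}$, and the terms containing $F_{j-1}$, $F_j$, $G_{j-1}$ at most $C\sqrt L\,\ell$. Since $s>0$ and $R$ is injective, we obtain
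\begin{equation}\label{eq:beta}
\beta_j^2\leq C(\alpha_{j-1}+\beta_{j-1}+\delta),\qquad 1\leq j\leq n .
\end{equation}
Suppose that $\delta\leq1$. Starting from $\beta_0\leq\delta$, the estimates \eqref{eq:alpha} and \eqref{eq:beta} give by induction $\beta_j+\alpha_j^2\leq C\delta^{4^{-j}}$ for all $j$. As $M=1$, it follows that $\delta\geq\delta_0$ for some $\delta_0\in(0,1]$ independent of $L$. This is also true if $\delta>1$. For $L\geq L_0=2/\delta_0$ we get $\beta_0+\sqrt L\,\ell\geq\delta_0/2$, which is \eqref{eq:M}.
\\[2mm]
We now drop the normalization. The function $\partial_\sigma^{\,n-i+1}w_i=\dot v_i$ has norm at most $\sqrt{2L}\,M$ on $Q_L$ and at most $M$ on $\Sigma_L$. By the interpolation inequality for intermediate derivatives in $\sigma$, for every $\varepsilon>0$,
\[
\ell\leq\varepsilon M+C_{L,\varepsilon}\big(\Vert w\Vert_{Q_L}+\Vert w\Vert_{\Sigma_L}\big).
\]
Together with \eqref{eq:M}, this bounds $M+\ell$ by the right-hand side of \eqref{eq:weakobs}.

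It remains to bound the left-hand side of \eqref{eq:weakobs} by $C_L(M+\ell)$. For $\nabla_\Gamma v_0$ this is \eqref{eq:rellich}. By the group property, $\Vert X\Vert_\cE\leq C_L\Vert w\Vert_{H^1(Q_L)}$. The norms on $Q_L$ of $w$, $\dot w$, $\nabla w_n$, and of $\ddot w_i$ for $i<n$, are at most $C_L(M+\ell)$ by definition. Finally, for $i<n$, Green's formula and \eqref{eq:wave} give
\[
\Vert\nabla w_i\Vert_{Q_L}^2\leq\Vert\ddot w_i\Vert_{Q_L}\Vert w_i\Vert_{Q_L}+C\Vert w\Vert_{Q_L}^2+C\Vert w\Vert_{\Sigma_L}^2 .\qedhere
\]
\end{proof}

We remove the lower-order terms by the compactness-uniqueness argument of \cite{BLR}. Set $L_1=L_0+1$.

\begin{lemma}\label{lem:waveobs}
Let $\omega\subset\Omega$ be open, possibly empty. There is a finite-dimensional space $\cN\subset D(\cL^\infty)$, with $\cL\cN=\cN$ and $B^\top g=0$ on $\Gamma\cup\omega$ for all $g\in\cN$, such that the following holds. For all $f\in D(\cL^\infty)$ and $L\in[L_1,L_1+1]$, the solution of \eqref{eq:wave} with $X=(f,0)$ satisfies
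\begin{equation}\label{eq:waveobs}
\operatorname{dist}_\cH(f,\cN)+\Vert\nabla_\Gamma v_0\Vert_{\Sigma_L}\leq C\big(\Vert\dot v_0\Vert_{\Sigma_L}+\Vert v_0\Vert_{I_L\times\omega}\big).
\end{equation}
\end{lemma}

\begin{proof}
The map $X\mapsto w$ is bounded from $\cE$ to $H^1(Q_L)$. It is therefore compact from $\cE$ to $L^2(Q_L)$ and to $L^2(\Sigma_L)$. Let $\cZ$ be the space of those $X\in D(\bA^\infty)$ for which $\dot v_0=0$ on $\Sigma_{L_0}$ and $v_0=0$ on $I_{L_0}\times\omega$. By \eqref{eq:weakobs}, its unit ball is precompact, so $\cZ$ has finite dimension. It is invariant under $\bA$, hence under the group, and $\bA\cZ=\cZ$ because $\bA$ is injective.

Every $X\in\cZ$ can thus be written as $\bA^{n+1}X'$ with $X'\in\cZ$. This shows that $w_0(0)=0$ on $\Gamma\cup\omega$. By invariance,
\begin{equation}\label{eq:invisible}
w_0=0\quad\text{on }\R\times(\Gamma\cup\omega)\quad\text{for all }X\in\cZ .
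\end{equation}
Let $\cN$ be the set of first components of the elements of $\cZ$. Since $\bA^2(f,g)=(\cL f,\cL g)$, it has the announced properties.

We claim that, for $X\in D(\bA^\infty)$ orthogonal to $\cZ$ in $\cE$,
\begin{equation}\label{eq:cu}
\Vert X\Vert_\cE\leq C\big(\Vert\dot v_0\Vert_{\Sigma_{L_1}}+\Vert v_0\Vert_{I_{L_1}\times\omega}\big).
\end{equation}
Otherwise there is a sequence of such data, of norm one, along which the right-hand side tends to zero. A subsequence converges weakly to some $X\perp\cZ$, and $X\neq0$ by \eqref{eq:weakobs} and compactness. The corresponding solution satisfies $\partial_\sigma^{\,n+1}w_0=0$ on $\Sigma_{L_1}$ and $\partial_\sigma^{\,n}w_0=0$ on $I_{L_1}\times\omega$, in the sense of distributions. Hence $\int\zeta(\sigma)e^{\sigma\bA}X\dd\sigma\in\cZ$ for every $\zeta\in C_c^\infty(-1,1)$. Letting $\zeta$ tend to the Dirac mass gives $X\in\cZ$, a contradiction.

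Finally, subtract from $(f,0)$ its orthogonal projection onto $\cZ$. By \eqref{eq:invisible}, this does not change $v_0$ on $\R\times(\Gamma\cup\omega)$. The estimate \eqref{eq:cu} bounds the norm of the difference, hence also $\operatorname{dist}_\cH(f,\cN)$ and the last two terms of \eqref{eq:weakobs}. This proves \eqref{eq:waveobs}.
\end{proof}

\begin{remark}
The bound on $\nabla_\Gamma v_0$ in \eqref{eq:waveobs} loses no derivative, and the same interval $I_L$ appears on both sides. Both facts are used in Lemma~\ref{lem:cross}.
\end{remark}

\section{Null controllability}\label{sec:null}

In the lemmas of this section, $0<T\leq1$ and $J_T=[T/2,T]$. Constants and powers of $1/T$ are absorbed in the factor $e^{C/T}$.

\subsection{From the heat system to the wave system}

As in \cite{EZ}, we associate a solution of the wave system with a solution $\Phi(t)=e^{t\cL}f$ of the heat system. Here we use the power series
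\begin{equation}\label{eq:Psi}
\Psi(t,\sigma)=\sum_{j\geq0}\frac{\sigma^{2j}}{(2j)!}\,\partial_t^j\Phi(t).
\end{equation}

\begin{lemma}\label{lem:lift}
The function $\Psi$ is smooth in $t\in J_T$ and entire in $\sigma$, with values in $D(\cL)$, and $\partial_t\Psi=\partial_\sigma^2\Psi=\cL\Psi$. In particular, $\Psi(t,\cdot)$ solves \eqref{eq:wave} with $X=(\Phi(t),0)$. Let $O=\omega$ or $O=\Gamma$. For $t\in J_T$, $\sigma\in\mathbb C$ with $|\sigma|\leq L_1+1$, and $0\leq p\leq n+1$,
\begin{equation}\label{eq:lift}
\Vert\partial_\sigma^p\Psi(t,\sigma)\Vert_{H^2}\leq e^{C/T}\Vert f\Vert,\qquad
\Vert\partial_\sigma^pB^\top\Psi(t,\sigma)\Vert_O\leq e^{C/T}\Vert B^\top\Phi\Vert_{J_T\times O}^\theta\Vert f\Vert^{1-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D_r$ be the set of complex numbers at distance less than $r$ from $[1/2,1]$. If $z\in D_{1/4}$, then $|\arg(z-1/8)|<\pi/4$. Hence, by Lemma~\ref{lem:operator},
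\[
\Vert\Phi(Tz)\Vert_{H^2}\leq C\Vert\cL\Phi(T/8)\Vert\leq C\Vert f\Vert/T .
\]
Cauchy's inequalities give $\Vert\partial_t^j\Phi(t)\Vert_{H^2}\leq j!\,(8/T)^j\,C\Vert f\Vert/T$ for $t\in TD_{1/8}$. Since $j!/(2j)!\leq1/j!$, the series \eqref{eq:Psi} converges normally on bounded subsets of $TD_{1/8}\times\mathbb C$, and $\Vert\Psi\Vert_{H^2}\leq CT^{-1}e^{8|\sigma|^2/T}\Vert f\Vert$. The equations follow by termwise differentiation, and the first bound follows from Cauchy's inequalities in $\sigma$.

The function $h(z)=B^\top\Phi(Tz)|_O$ is holomorphic on $D_{1/4}$, with values in $L^2(O)$, and is bounded by $M=C\Vert f\Vert/T$. On the segment $[1/2,1]$,
\[
\sup\Vert h\Vert_O^2\leq C\Vert h\Vert_{L^2(1/2,1)}\Vert h\Vert_{H^1(1/2,1)}\leq CM\Vert h\Vert_{L^2(1/2,1)} .
\]
By the two-constants theorem in $D_{1/4}\setminus[1/2,1]$, we have $\Vert h(z)\Vert_O\leq C\Vert h\Vert_{L^2(1/2,1)}^\theta M^{1-\theta}$ on $D_{1/8}$. Summing the series as above, for $t\in J_T$, gives the second bound.
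\end{proof}

\subsection{From the control region to the boundary}

Let $\omega\subset\Omega$ be a nonempty open set. The following estimate is of the type of \cite{FI}, but no boundary condition is imposed. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:carleman}
There exist $\varepsilon_0,\mu_0,C>0$ and $\psi\in C^\infty(\overline\Omega)$, with $\psi\geq0$ in $\Omega$ and $\psi=0$ on $\Gamma$, such that the following holds. Let $J$ be an open interval, let $\mu\geq\mu_0$, and let $\rho\in C^2(J)$ satisfy $|\rho'|\leq\varepsilon_0\mu^2$ and $|\rho''|\leq\varepsilon_0\mu^3$. For $g\in C_c^1(J;H^2(\Omega))$, the function $v=e^{\mu\psi(x)-\rho(t)}g$ satisfies
\begin{multline}\label{eq:carleman}
\mu^3\Vert v\Vert_{J\times\Omega}^2+\mu^3\Vert v\Vert_{J\times\Gamma}^2\leq C\Big(\Vert e^{\mu\psi-\rho}(\partial_t-\Delta)g\Vert_{J\times\Omega}^2+\mu^3\Vert v\Vert_{J\times\omega}^2\\
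+\mu\Vert\nabla_\Gamma v\Vert_{J\times\Gamma}^2+\mu^{-1}\Vert\partial_tv\Vert_{J\times\Gamma}^2\Big).
\end{multline}
\end{lemma}

The next lemma disposes of the last two terms.

\begin{lemma}\label{lem:cross}
Let $W\in C^\infty(J_T\times\overline{I_{L_1+1}};H^2(\Omega))$ be vector valued. Assume that, for some $C_0>0$,
\begin{gather}
\partial_tW=\partial_\sigma^2W,\qquad|\partial_tW-\Delta W|\leq C_0|W|,\label{eq:W1}\\
\Vert\nabla_\Gamma W(t)\Vert_{\Sigma_L}\leq C_0\big(\Vert\partial_\sigma W(t)\Vert_{\Sigma_L}+\Vert W(t)\Vert_{I_L\times\omega}\big),\qquad t\in J_T,\quad L\in[L_1,L_1+1].\label{eq:W2}
\end{gather}
Set $W_\Omega=\sup_{t,\sigma}\Vert W(t,\sigma)\Vert_{H^1(\Omega)}$ and $W_\omega=\sup_{t,\sigma}\Vert W(t,\sigma)\Vert_\omega$. Then
\begin{equation}\label{eq:cross}
\min_{t\in J_T}\Vert\partial_\sigma W(t)\Vert_{\Sigma_{L_1}}\leq e^{C/T}\,W_\omega^\theta\,W_\Omega^{1-\theta},
\end{equation}
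where $C$ and $\theta$ depend only on $\Omega$, $\omega$, $L_1$ and $C_0$.
\end{lemma}

\begin{proof}
\emph{Choice of the weight.} Let $\psi_*=\max\psi$, $\kappa=64(\psi_*+1)$ and $t_0=3T/4$. Let $\Lambda\geq\max(1,\mu_0,\varepsilon_0^{-1/2})$ be a constant to be fixed. Until then, $C$ does not depend on $\Lambda$. For an integer $k\geq\kappa\Lambda/T$, set
\[
\mu=\Lambda k,\qquad\rho(t)=\kappa\mu\,(t-t_0)^2/T^2 .
\]
On $J_T$ we have $|\rho'|\leq k^2$ and $|\rho''|\leq\mu k^2$, so that Lemma~\ref{lem:carleman} applies. Take $\chi\in C_c^\infty((T/2,T);[0,1])$ with $\chi=1$ for $|t-t_0|\leq T/8$ and $|\chi'|\leq C/T\leq Ck$. On the support of $\chi'$ we have $\mu\psi-\rho\leq-\mu$. We set
\[
U=\chi e^{-\rho}W,\qquad|\cdot|_L=\Vert\cdot\Vert_{J_T\times I_L\times\Gamma},
\]
and we consider $L_1\leq L\leq L_1+1-1/k$.
\\[2mm]
\emph{Estimate in the variables $(t,\sigma)$.} By \eqref{eq:W1}, the function $r=\partial_tU-\partial_\sigma^2U$ equals $-\rho'U+\chi'e^{-\rho}W$. Hence
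\[
|r|_{L+1/k}\leq k^2|U|_{L+1/k}+Cke^{-\mu}W_\Omega .
\]
Take $\zeta_1\in C_c^\infty(I_{L+1/k})$ equal to $1$ on $I_{L+1/(2k)}$, and $\zeta_2\in C_c^\infty(I_{L+1/(2k)})$ equal to $1$ on $I_L$, with $|\zeta_i^{(p)}|\leq Ck^p$ for $p\leq2$. Since $U$ has compact support in $t$, integrations by parts over $J_T\times\R\times\Gamma$ give
\[
\int\zeta_1^2|\partial_\sigma U|^2=\int\zeta_1^2\,r\cdot U+\frac12\int(\zeta_1^2)''|U|^2,\qquad
\int|\partial_t(\zeta_2U)|^2\leq\int|\zeta_2r-2\zeta_2'\partial_\sigma U-\zeta_2''U|^2 .
\]
Therefore
\begin{equation}\label{eq:caccioppoli}
k\,|\partial_\sigma U|_L+|\partial_tU|_L\leq Ck^2\big(|U|_{L+1/k}+e^{-\mu}W_\Omega\big).
\end{equation}
\emph{Estimate in the variables $(t,x)$.} We apply \eqref{eq:carleman} to the components of $\chi W(\cdot,\sigma,\cdot)$ and integrate over $\sigma\in I_L$. Here $v=e^{\mu\psi}U$, which equals $U$ on $\Gamma$. By \eqref{eq:W1}, the source term is bounded pointwise by $C_0|v|+Cke^{-\mu}|W|$. If $\Lambda$ is large, the contribution of $C_0|v|$ is absorbed by the left-hand side. With $\mathcal R=e^{\mu\psi_*}W_\omega+e^{-\mu}W_\Omega$, we get
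\[
|U|_L\leq C\big(\mu^{-1}|\nabla_\Gamma U|_L+\mu^{-2}|\partial_tU|_L+\mathcal R\big).
\]
By \eqref{eq:W2}, $|\nabla_\Gamma U|_L\leq C(|\partial_\sigma U|_L+W_\omega)$. Using \eqref{eq:caccioppoli} and $\mu=\Lambda k$, we arrive at
\begin{equation}\label{eq:step}
|U|_L\leq\frac{C_1}{\Lambda}\,|U|_{L+1/k}+C_1\mathcal R,
\end{equation}
where $C_1$ does not depend on $\Lambda$, $k$, $L$ or $T$.
\\[2mm]
\emph{Iteration.} We now fix $\Lambda$, requiring also $\Lambda\geq2C_1$. We apply \eqref{eq:step} with $L=L_1+j/k$ for $j=1,\ldots,k-1$. Since $|U|_{L_1+1}\leq CW_\Omega$, this gives
\[
|U|_{L_1+1/k}\leq C\big(2^{-k}W_\Omega+e^{Ck}W_\omega\big).
\]
We have $\chi e^{-\rho}\geq e^{-1}$ for $|t-t_0|\leq k^{-2}$. Hence, by \eqref{eq:caccioppoli} with $L=L_1$,
\[
\min_{t\in J_T}\Vert\partial_\sigma W(t)\Vert_{\Sigma_{L_1}}\leq Ck\,|\partial_\sigma U|_{L_1}\leq C\big(e^{-k/2}W_\Omega+e^{C_2k}W_\omega\big)
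\]
for some constant $C_2$ and all integers $k\geq\kappa\Lambda/T$. If $W_\omega=0$, we let $k\to\infty$. Otherwise, recalling that $W_\omega\leq W_\Omega$, we choose $k=\lceil\kappa\Lambda/T+(C_2+1/2)^{-1}\log(W_\Omega/W_\omega)\rceil$. This gives \eqref{eq:cross}.
\end{proof}

\subsection{Main results}

We define the space of unobservable states
\[
\cN_O=\{f\in\cH\mid B^\top e^{t\cL}f=0\text{ on $O$ for all }t>0\}.
\]

\begin{theorem}\label{thm:general}
Assume \eqref{K} and \eqref{F}, and consider any of the settings {\rm(a)}, {\rm(b)}, {\rm(c)}. Then $\cN_O$ is finite dimensional and invariant under $\cL$. Moreover, there exists $C>0$ such that, for every $T>0$, a state $Y_0\in\cH$ can be steered to zero in time $T$ if and only if $Y_0\perp\cN_O$, and in this case the control can be chosen such that
\begin{equation}\label{eq:cost}
\Vert u\Vert_{(0,T)\times O}\leq Ce^{C/T}\Vert Y_0\Vert .
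\end{equation}
In particular, the system is null controllable in time $T$ if and only if \eqref{H} holds. In setting {\rm(c)}, one has $\cN_{\Gamma_0}=\cN_\Gamma$.
\end{theorem}

\begin{proof}
Let $\cN$ be given by Lemma~\ref{lem:waveobs}, where we take $\omega=\emptyset$ in settings (b) and (c). Then $\cN\subset\cN_O$ and $e^{t\cL}\cN=\cN$. We write $[f]=\operatorname{dist}_\cH(f,\cN)$. Since the semigroup is contractive, $t\mapsto[\Phi(t)]$ is nonincreasing. We first prove that, for $0<T\leq1$,
\begin{equation}\label{eq:interp}
[\Phi(T)]\leq e^{C/T}\Vert B^\top\Phi\Vert_{J_T\times O}^\theta\Vert f\Vert^{1-\theta}.
\end{equation}
Let $W=\partial_\sigma^{\,n}\Pi_0\Psi$. For each $t\in J_T$, $W(t)$ is the function $v_0$ associated with $X=(\Phi(t),0)$.
\\[2mm]
\emph{Setting} (a). The function $W$ satisfies \eqref{eq:W1}, by Lemma~\ref{lem:lift} and because $\Pi_0A^\top=\Pi_0A^\top\Pi_0$. By \eqref{eq:waveobs}, it satisfies \eqref{eq:W2}, and
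\[
[\Phi(T)]\leq[\Phi(t)]\leq C\big(\Vert\partial_\sigma W(t)\Vert_{\Sigma_{L_1}}+W_\omega\big),\qquad t\in J_T .
\]
Lemma~\ref{lem:cross} gives $[\Phi(T)]\leq e^{C/T}W_\omega^\theta W_\Omega^{1-\theta}$. Bounding $W_\Omega$ and $W_\omega$ by \eqref{eq:lift}, we obtain \eqref{eq:interp}.
\\[2mm]
\emph{Setting} (b). By \eqref{eq:waveobs}, $[\Phi(T)]\leq C\Vert\partial_\sigma W(T)\Vert_{\Sigma_{L_1}}$. We conclude by \eqref{eq:lift} with $O=\Gamma$ and $p=n+1$.
\\[2mm]
\emph{Setting} (c). We use analyticity in space, as in \cite{AEWZ,EMZ}. Consider the Banach space of all $Z\in H^2((-1,1)\times\Omega;\R^N)$ such that
\[
\partial_\sigma^2Z+\Delta Z+A^\top Z=0\ \text{ in }(-1,1)\times\Omega,\qquad\partial_\nu Z=sS^\top Z\ \text{ on }(-1,1)\times\Gamma .
\]
This elliptic problem has analytic data, and its principal part is the Neumann problem. Hence every such $Z$ is analytic up to $(-1,1)\times\Gamma$ (see \cite[Chapter~6]{Morrey}). The closed, convex and symmetric sets
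\[
\big\{Z\mid\Vert\nabla_x^jZ(0,\cdot)\Vert_{L^\infty(\Omega)}\leq p^{j+1}j!\ \text{ for all }j\geq0\big\},\qquad p\in\mathbb N,
\]
thus cover the space. By Baire's theorem, one of them is a neighborhood of $0$. Applying this to $Z(\sigma)=\Psi(t,i\sigma)$ and using \eqref{eq:lift}, we get
\[
\Vert\nabla^j\Phi(t)\Vert_{L^\infty(\Omega)}\leq M\,p^jj!,\qquad M=e^{C/T}\Vert f\Vert,\quad t\in J_T,\quad j\geq0 .
\]
A function $g$ with these bounds satisfies $\Vert g\Vert_\Gamma\leq C\Vert g\Vert_{\Gamma_0}^\theta M^{1-\theta}$. This is the propagation of smallness for real analytic functions \cite{Vessella} (see also \cite{AEWZ}), applied along finite chains of analytic charts of $\Gamma$ that start in $\Gamma_0$. By H\"older's inequality in time,
\[
\Vert B^\top\Phi\Vert_{J_T\times\Gamma}\leq e^{C/T}\Vert B^\top\Phi\Vert_{J_T\times\Gamma_0}^\theta\Vert f\Vert^{1-\theta}.
\]
Thus \eqref{eq:interp} follows from setting (b).
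\\[2mm]
We now iterate \eqref{eq:interp} along a geometric sequence of times, as in \cite{Miller,PW}. Subtracting from $f$ an element of $\cN$, we may replace $\Vert f\Vert$ by $[f]$ in \eqref{eq:interp}. Let $q=1-\theta/2$, $t_j=q^jT$ and $\mathcal O=\Vert B^\top\Phi\Vert_{(0,T)\times O}$. By time invariance,
\[
[\Phi(t_j)]\leq\exp\Big(\frac{C}{(1-q)q^jT}\Big)\,\mathcal O^\theta\,[\Phi(t_{j+1})]^{1-\theta}.
\]
After $i$ steps we find
\[
[\Phi(T)]\leq\exp\Big(\frac{C}{(1-q)T}\sum_{j<i}\Big(\frac{1-\theta}{q}\Big)^j\Big)\,\mathcal O^{1-(1-\theta)^i}\Vert f\Vert^{(1-\theta)^i}.
\]
Since $1-\theta<q$, letting $i\to\infty$ gives
\begin{equation}\label{eq:obs}
[\Phi(T)]\leq e^{C/T}\Vert B^\top\Phi\Vert_{(0,T)\times O},\qquad0<T\leq1 .
\end{equation}
If $f\in\cN_O$, then $\Phi(T)\in\cN$ for all $T\leq1$, and so $f\in\cN$. Hence $\cN_O=\cN$. This is the same space in settings (b) and (c).

Let $Y_0\perp\cN$ and $T\leq1$. By \eqref{eq:obs}, the linear form $B^\top\Phi|_{(0,T)\times O}\mapsto-\langle Y_0,\Phi(T)\rangle$ is well defined and has norm at most $e^{C/T}\Vert Y_0\Vert$. By the Riesz theorem and \eqref{eq:duality}, there is a control satisfying \eqref{eq:cost} and $Y(T)=0$. For $T>1$, we extend by zero the control obtained in time $1$. Conversely, if $Y(T)=0$, then \eqref{eq:duality} shows that $Y_0$ is orthogonal to $e^{T\cL}\cN=\cN$.

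Finally, if $\cN\neq\{0\}$, its complexification contains an eigenfunction of $\cL$, which violates \eqref{H}. Conversely, the real and imaginary parts of an eigenfunction violating \eqref{H} belong to $\cN_O$.
\end{proof}

\begin{theorem}\label{thm:kalman}
Let $A=a(x)\Id$ with $a\in L^\infty(\Omega;\R)$, let $T>0$, and consider any of the settings {\rm(a)}, {\rm(b)}, {\rm(c)}. The system is null controllable in time $T$ if and only if \eqref{K} holds. In this case the control can be chosen so as to satisfy \eqref{eq:cost}.
\end{theorem}

\begin{proof}
Condition \eqref{F} is automatic. Under \eqref{K}, Lemma~\ref{lem:hautus} and Theorem~\ref{thm:general} give $\cN_O=\{0\}$ and the result.

If \eqref{K} fails, then $K_{N-1}^\perp$ is a nonzero subspace of $\ker B^\top$, invariant under $S^\top$ and $A^\top$. Take $f\neq0$ with values in this subspace. Then $B^\top\Phi\equiv0$, and $\Phi(T)\neq0$ by analyticity in time. By \eqref{eq:duality}, the state $Y_0=\Phi(T)$ cannot be steered to zero.
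\end{proof}

\section{Applications and role of the assumptions}\label{sec:appl}

\subsection{Heat-heat cascades}

Consider a chain $\partial_ty_j=\Delta y_j+a_j(x)y_j$, $1\leq j\leq N$, coupled by $\partial_\nu y_{j+1}=sy_j$ and controlled through $y_1$. Then $K_j$ is spanned by the first $j+1$ basis vectors and $A$ is diagonal. Hence \eqref{K} and \eqref{F} hold, and Theorem~\ref{thm:general} applies. For two equations, Lemma~\ref{lem:hautus} and Theorem~\ref{thm:general} give the following multidimensional counterpart of the controllability analysis of \cite{LPT1}.

\begin{corollary}\label{cor:cascade}
Let $a,b\in L^\infty(\Omega;\R)$, and consider the cascade
\[
\partial_ty=\Delta y+ay,\quad\partial_tz=\Delta z+bz+\mathbf 1_\omega u_1\ \text{ in }\Omega,\qquad\partial_\nu y=sz,\quad\partial_\nu z=\mathbf 1_{\Gamma_0}u_2\ \text{ on }\Gamma .
\]
\begin{enumerate}
\item With the control $u_1$ alone, the cascade is null controllable in any time.
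\item With the collocated control $u_2$ alone, in setting {\rm(b)} or {\rm(c)}, it is null controllable in any time if and only if there is no $\lambda$ for which the problem
\[
\Delta f+af=\lambda f,\quad\Delta g+bg=\lambda g\ \text{ in }\Omega,\qquad\partial_\nu f=g=0,\quad\partial_\nu g=sf\ \text{ on }\Gamma
\]
has a nonzero solution. There are at most finitely many such $\lambda$, and there is none if $a=b$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $a$, $b$ and $s$ be constant. In a nonzero solution of the above problem, both $f$ and $g$ are nonzero by unique continuation. Hence a mode can be lost only if $b-a$ is the difference of a Dirichlet and a Neumann eigenvalue of $-\Delta$. Such a loss does occur if $\Omega$ is a ball and $b-a$ is its first Dirichlet eigenvalue: take $\lambda=a$, $g$ radial and $f$ constant.
\end{example}

\begin{remark}\label{rem:sign}
In the collocated cascade of \cite{LPT1}, infinitely many modes are lost when $a=b$, whereas none is lost in Corollary~\ref{cor:cascade}. The difference comes from a sign. That cascade is set on $(0,1)$, with $\partial_xy(t,0)=s_0z(t,0)$ and $y(t,1)=\partial_xz(t,1)=0$. Extend $y$ as an odd function and $z$ as an even function about $x=1$. This gives a cascade on $(0,2)$ with $s(0)=-s_0$ and $s(2)=s_0$. For this $s$ and constant $a=b$, the function $\partial_xy-s_0z$ solves a heat equation with homogeneous Dirichlet conditions, whatever the boundary control. Thus, in Theorems~\ref{thm:general} and~\ref{thm:kalman}, the assumption $s>0$ cannot be replaced by the assumption that $s$ does not vanish.
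\end{remark}

\subsection{Simultaneous control}

\begin{corollary}\label{cor:simult}
Let $a\in L^\infty(\Omega;\R)$, let $\omega\subset\Omega$ be a nonempty open set, and let $h_1,\ldots,h_N\in\R\cup\{\infty\}$ be pairwise distinct. Consider the equations
\[
\partial_ty_j=\Delta y_j+ay_j+\mathbf 1_\omega u\ \text{ in }\Omega,\qquad\partial_\nu y_j+h_jy_j=0\ \text{ on }\Gamma,\qquad1\leq j\leq N,
\]
where $h_j=\infty$ stands for the Dirichlet condition. For all $T>0$ and all initial data in $L^2(\Omega)$, there is a single control $u$, satisfying \eqref{eq:cost}, such that $y_1(T)=\cdots=y_N(T)=0$.
\end{corollary}

\begin{proof}
If all $h_j$ are finite, we apply Theorem~\ref{thm:kalman} with $s=1$, $S=-\operatorname{diag}(h_j)$ and $B=(1,\ldots,1)^\top$. The Kalman matrix is an invertible Vandermonde matrix.

We now add one Dirichlet equation to such a system. The adjoint state is a pair $(\Phi,\Phi_D)$, with initial value $(f,f_D)$. For $T\leq1$, set
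\[
M=\Vert f\Vert+\Vert f_D\Vert_\Omega,\qquad\mathcal O=\Vert B^\top\Phi+\Phi_D\Vert_{(0,T)\times\omega}\leq CM .
\]
The proof of Lemma~\ref{lem:lift} uses only the semigroup and $H^2$ bounds of Lemma~\ref{lem:operator}, so it applies to the pair and to this observation. Let $W=\partial_\sigma^{\,n}(B^\top\Psi+\Psi_D)$, which satisfies \eqref{eq:W1}. On $\Gamma$ we have $W=\partial_\sigma^{\,n}B^\top\Psi$. We use Lemma~\ref{lem:waveobs} with the empty set, for which $\cN=\{0\}$ by Lemma~\ref{lem:hautus}. It gives \eqref{eq:W2} and $\Vert\Phi(t)\Vert\leq C\Vert\partial_\sigma W(t)\Vert_{\Sigma_{L_1}}$. Lemmas~\ref{lem:lift} and~\ref{lem:cross}, applied with $T/2$ in place of $T$, now yield
\[
\Vert\Phi(t)\Vert\leq e^{C/T}\mathcal O^\theta M^{1-\theta},\qquad t\geq T/2 .
\]
By the observability inequality for the Dirichlet heat equation \cite{FZ,FI},
\[
\Vert\Phi_D(T)\Vert_\Omega\leq e^{C/T}\Vert\Phi_D\Vert_{J_T\times\omega}\leq e^{C/T}\big(\mathcal O+C\Vert\Phi(T/2)\Vert\big).
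\]
Hence $\Vert\Phi(T)\Vert+\Vert\Phi_D(T)\Vert_\Omega\leq e^{C/T}\mathcal O^\theta M^{1-\theta}$. We conclude by the iteration leading to \eqref{eq:obs} and by duality.
\end{proof}

\subsection{State-feedback}

By a standard argument, the bound \eqref{eq:cost} gives quantitative rapid stabilization.

\begin{corollary}
In setting {\rm(a)}, assume \eqref{K}, \eqref{F} and \eqref{H}. There exists $C>0$ such that, for every $\delta\geq1$, some bounded linear state-feedback achieves $\Vert Y(t)\Vert\leq e^{C\sqrt\delta}e^{-\delta t}\Vert Y_0\Vert$ for all $Y_0\in\cH$ and $t\geq0$.
\end{corollary}

\begin{proof}
Consider the cost $\mathcal J=\int_0^\infty e^{2\delta t}(\Vert Y\Vert^2+\Vert u\Vert_\omega^2)\dd t$. The null control in time $\delta^{-1/2}$ shows that its infimum is at most $e^{C\sqrt\delta}\Vert Y_0\Vert^2$. By Riccati theory \cite[Chapter~6]{CZ}, the infimum is attained by a bounded time-invariant feedback. Since $\frac{\mathrm d}{\mathrm dt}\Vert Y\Vert^2\leq C(\Vert Y\Vert^2+\Vert u\Vert_\omega^2)$, the optimal trajectory satisfies $e^{2\delta t}\Vert Y(t)\Vert^2\leq\Vert Y_0\Vert^2+C\delta\mathcal J$.
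\end{proof}

\subsection{Reaction matrices that do not preserve the flag}

Without \eqref{F}, the conditions \eqref{K} and \eqref{H} do not imply null controllability, even for constant coefficients. The example below uses the gaps between Robin and Neumann eigenvalues of the disk, which are studied in \cite{RWY}.

\begin{example}\label{ex:disk}
Let $\Omega$ be the unit disk, and consider setting (b) with
\[
s=1,\qquad S=\operatorname{diag}(0,-1),\qquad A=\operatorname{diag}(0,b),\qquad B=(1,1)^\top .
\]
Condition \eqref{K} holds. Condition \eqref{H} holds for $b$ outside a countable set, because the two equations then have disjoint spectra. We show that, for a residual set of $b>2$, the system is not null controllable in any time.

Let $l\geq1$ and let $\xi>l$ be a zero of the derivative of the Bessel function $\mathsf J_l$. For $0\leq h\leq1$, consider $-\Delta$ with the condition $\partial_\nu g+hg=0$, on functions of angular dependence $\cos l\vartheta$. Let $\lambda(h)$ be the branch of eigenvalues with $\lambda(0)=\xi^2$. Let $g_h$ be the eigenfunction, normalized by $g_h=\cos l\vartheta$ on $\Gamma$. The first variation formula and Lommel's integral give
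\[
\lambda'(h)=\frac{\Vert g_h\Vert_\Gamma^2}{\Vert g_h\Vert_\Omega^2}=\frac{2\lambda(h)}{\lambda(h)+h^2-l^2}.
\]
If $l\to\infty$ and $l/\xi\to\tau\in(0,1)$, the gap $\lambda(1)-\lambda(0)$ therefore tends to $2/(1-\tau^2)$. Every $\tau$ occurs: by the theorems of Sturm and Rolle, $\mathsf J_l'$ vanishes within a bounded distance of $l/\tau$. Hence the gaps accumulate at every point of $(2,\infty)$. By Baire's theorem, for a residual set of $b>2$, there are pairs $(l,\xi)$ with $\xi$ arbitrarily large and $|\lambda(1)-\lambda(0)-b|<e^{-\xi^3}$.

For such a pair, consider the adjoint solution $\Phi(t)=\big(e^{-\lambda(0)t}g_0,\,-e^{(b-\lambda(1))t}g_1\big)$. It satisfies
\[
\Vert B^\top\Phi\Vert_{(0,T)\times\Gamma}\leq CT^{3/2}e^{-\xi^3},\qquad\Vert\Phi(T)\Vert\geq e^{-\xi^2T}/(C\xi),
\]
the second bound being a consequence of the trace inequality. No observability inequality can hold, whatever $T$.

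This also gives an example in setting (a), with $N=3$. Add to the adjoint system a solution $\phi$ of the heat equation with $\partial_\nu\phi=B^\top\Phi$, and observe $\phi$ on $\omega$. Condition \eqref{K} still holds, and so does \eqref{H} by unique continuation. If $\phi(0)=0$, then $\Vert\phi\Vert_{(0,T)\times\Omega}\leq C_T\Vert B^\top\Phi\Vert_{(0,T)\times\Gamma}$, so observability fails again.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For identical heat equations coupled along the whole boundary by a positive multiple of a constant matrix, we have shown that the Kalman rank condition characterizes null controllability from any interior open set, on every smooth bounded domain. The same holds for collocated controls on the whole boundary or, for analytic data, on any open set meeting each of its components. Under the rank condition, reaction matrices that preserve the Kalman flag cause the loss of at most finitely many modes and create no minimal time. Our proof uses that the diffusivities are equal, that the coefficients do not depend on time, and that the coupling is active on all of $\Gamma$. It does not cover small boundary control regions on domains that are merely smooth.

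\appendix
\section{Appendix: Proof of the Carleman estimate}\label{app}

We prove Lemma~\ref{lem:carleman} by the usual computation, keeping track of all boundary terms. Fix a nonempty open set $\omega'\Subset\omega$. By \cite[Lemma~1.1]{FI}, there is a smooth function $\eta$ with $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$, and $\nabla\eta\neq0$ on $\overline\Omega\setminus\omega'$. Set
\[
\psi=e^{\lambda\eta}-1,\qquad p=\lambda^2e^{\lambda\eta}|\nabla\eta|^2,\qquad q=\Delta\psi+p .
\]
The Hessian of $\psi$ is $\psi''=e^{\lambda\eta}(\lambda^2\nabla\eta\otimes\nabla\eta+\lambda\eta'')$. We can thus fix $\lambda$ large and $c>0$ such that, on $\overline\Omega\setminus\omega'$,
\begin{equation}\label{eq:convex}
2\psi''(\xi,\xi)+p|\xi|^2\geq c|\xi|^2\quad(\xi\in\R^d),\qquad2\psi''(\nabla\psi,\nabla\psi)-p|\nabla\psi|^2\geq c .
\end{equation}
On $\Gamma$ we have $\nabla\psi=-\gamma\nu$ with $\gamma>0$.

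Let $Q=J\times\Omega$, $\Sigma=J\times\Gamma$ and $V=\mu^2|\nabla\psi|^2-\rho'$. Then $e^{\mu\psi-\rho}(\Delta-\partial_t)g=P_1v-P_2v+\mu pv$, where
\[
P_1v=\Delta v+Vv,\qquad P_2v=\partial_tv+2\mu\nabla\psi\cdot\nabla v+\mu qv .
\]
With $\mathcal I=-\int_QP_1v\,P_2v$, this implies
\begin{equation}\label{eq:square}
\Vert P_1v\Vert_Q^2+2\mathcal I\leq2\Vert e^{\mu\psi-\rho}(\partial_t-\Delta)g\Vert_Q^2+C\mu^2\Vert v\Vert_Q^2 .
\end{equation}
Since $v$ has compact support in time, integrations by parts give
\begin{align*}
-\int_QP_1v\,\partial_tv&=-\int_\Sigma\partial_\nu v\,\partial_tv-\frac12\int_Q\rho''v^2,\\
-2\int_Q\Delta v\,\nabla\psi\cdot\nabla v&=\int_\Sigma\gamma\big((\partial_\nu v)^2-|\nabla_\Gamma v|^2\big)+\int_Q\big(2\psi''(\nabla v,\nabla v)-\Delta\psi\,|\nabla v|^2\big),\\
-2\int_QVv\,\nabla\psi\cdot\nabla v&=\int_\Sigma\gamma Vv^2+\int_Q\big(2\mu^2\psi''(\nabla\psi,\nabla\psi)+V\Delta\psi\big)v^2,\\
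-\int_Qqv\,P_1v&=-\int_\Sigma qv\,\partial_\nu v+\int_Q\big(q|\nabla v|^2+v\nabla q\cdot\nabla v-qVv^2\big).
\end{align*}
Adding the first identity to $\mu$ times the other three, we obtain
\begin{align*}
\mathcal I={}&\mu\int_Q\big(2\psi''(\nabla v,\nabla v)+p|\nabla v|^2\big)+\mu^3\int_Q\big(2\psi''(\nabla\psi,\nabla\psi)-p|\nabla\psi|^2\big)v^2\\
&+\int_Q\Big(\big(\mu p\rho'-\tfrac12\rho''\big)v^2+\mu v\nabla q\cdot\nabla v\Big)\\
&+\int_\Sigma\Big(\mu\gamma\big((\partial_\nu v)^2-|\nabla_\Gamma v|^2+Vv^2\big)-\partial_\nu v\,(\partial_tv+\mu qv)\Big).
\end{align*}
The second line is bounded in absolute value by $C(\varepsilon_0\mu^3+\mu^2)\Vert v\Vert_Q^2+\Vert\nabla v\Vert_Q^2$. On $\Sigma$ we have $V\geq(\gamma^2-\varepsilon_0)\mu^2$ and
\[
|\partial_\nu v\,(\partial_tv+\mu qv)|\leq\mu\gamma(\partial_\nu v)^2+C\mu^{-1}(\partial_tv)^2+C\mu v^2 .
\]
Hence, by \eqref{eq:convex}, for $\varepsilon_0$ small and $\mu_0$ large,
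\begin{multline}\label{eq:lower}
\mu^3\Vert v\Vert_Q^2+\mu^3\Vert v\Vert_\Sigma^2\leq C_3\,\mathcal I+C\Big(\mu\Vert\nabla v\Vert_{J\times\omega'}^2+\mu^3\Vert v\Vert_{J\times\omega'}^2\\
+\mu\Vert\nabla_\Gamma v\Vert_\Sigma^2+\mu^{-1}\Vert\partial_tv\Vert_\Sigma^2\Big)
\end{multline}
for some constant $C_3>0$. Finally, take $\zeta\in C_c^\infty(\omega)$ equal to $1$ on $\omega'$. Then
\[
\mu\int_Q\zeta^2|\nabla v|^2=-\mu\int_Q\zeta^2v\,P_1v+\mu\int_Q\big(\zeta^2V+\tfrac12\Delta(\zeta^2)\big)v^2\leq\mu^{-1}\Vert P_1v\Vert_Q^2+C\mu^3\Vert v\Vert_{J\times\omega}^2 .
\]
We insert this bound and \eqref{eq:square} in \eqref{eq:lower}. For $\mu_0$ large, the terms $\mu^{-1}\Vert P_1v\Vert_Q^2$ and $\mu^2\Vert v\Vert_Q^2$ are absorbed, and \eqref{eq:carleman} follows. \qed

\begin{thebibliography}{99}

\bibitem{Alabau}
F.~Alabau-Boussouira.
\newblock A hierarchic multi-level energy method for the control of bi-diagonal and mixed $n$-coupled cascade systems of {PDE}'s by a reduced number of controls.
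\newblock {\em Adv. Differential Equations}, 18, 2013. arXiv:1401.7066.

\bibitem{AL}
F.~Alabau-Boussouira and M.~L\'eautaud.
\newblock Indirect controllability of locally coupled wave-type systems and applications.
\newblock {\em J. Math. Pures Appl.}, 99:544--576, 2013.

\bibitem{ABDG}
F.~Ammar-Khodja, A.~Benabdallah, C.~Dupaix, and M.~Gonz\'alez-Burgos.
\newblock A {K}alman rank condition for the localized distributed controllability of a class of linear parabolic systems.
\newblock {\em J. Evol. Equ.}, 9:267--291, 2009.

\bibitem{ABGT}
F.~Ammar-Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos, and L.~de~Teresa.
\newblock New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence.
\newblock {\em J. Math. Anal. Appl.}, 444:1071--1113, 2016.

\bibitem{AEWZ}
J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang.
\newblock Observability inequalities and measurable sets.
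\newblock {\em J. Eur. Math. Soc.}, 16:2433--2475, 2014.

\bibitem{BLR}
C.~Bardos, G.~Lebeau, and J.~Rauch.
\newblock Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary.
\newblock {\em SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BSW}
D.~Baskin, E.~A. Spence, and J.~Wunsch.
\newblock Sharp high-frequency estimates for the {H}elmholtz equation and applications to boundary integral equations.
\newblock {\em SIAM J. Math. Anal.}, 48:229--267, 2016. arXiv:1504.01037.

\bibitem{BBGO}
A.~Benabdallah, F.~Boyer, M.~Gonz\'alez-Burgos, and G.~Olive.
\newblock Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains.
\newblock {\em SIAM J. Control Optim.}, 52:2970--3001, 2014.

\bibitem{BB}
K.~Bhandari and F.~Boyer.
\newblock Boundary null-controllability of coupled parabolic systems with {R}obin conditions.
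\newblock {\em Evol. Equ. Control Theory}, 10:61--102, 2021.

\bibitem{BBH}
K.~Bhandari, F.~Boyer, and V.~Hern\'andez-Santamar\'ia.
\newblock Boundary null-controllability of 1-{D} coupled parabolic systems with {K}irchhoff-type conditions.
\newblock {\em Math. Control Signals Systems}, 33:413--471, 2021.

\bibitem{BM}
N.~Burq and I.~Moyano.
\newblock Simultaneous control for the heat equation with {D}irichlet and {N}eumann boundary conditions.
\newblock arXiv:2302.06161, 2023.

\bibitem{CZ}
R.~F. Curtain and H.~Zwart.
\newblock {\em An introduction to infinite-dimensional linear systems theory}.
\newblock Springer, 1995.

\bibitem{EZ}
S.~Ervedoza and E.~Zuazua.
\newblock Sharp observability estimates for heat equations.
\newblock {\em Arch. Ration. Mech. Anal.}, 202:975--1017, 2011.

\bibitem{EMZ}
L.~Escauriaza, S.~Montaner, and C.~Zhang.
\newblock Observation from measurable sets for parabolic analytic evolutions and applications.
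\newblock {\em J. Math. Pures Appl.}, 104:837--867, 2015.

\bibitem{FZ}
E.~Fern\'andez-Cara and E.~Zuazua.
\newblock The cost of approximate controllability for heat equations: the linear case.
\newblock {\em Adv. Differential Equations}, 5:465--514, 2000.

\bibitem{FI}
A.~V. Fursikov and O.~Yu. Imanuvilov.
\newblock {\em Controllability of evolution equations}.
\newblock Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{KG}
W.~Kang and B.-Z. Guo.
\newblock Stabilisation of unstable cascaded heat partial differential equation system subject to boundary disturbance.
\newblock {\em IET Control Theory Appl.}, 10:1027--1039, 2016.

\bibitem{LRR}
J.~Le~Rousseau and L.~Robbiano.
\newblock Carleman estimate for elliptic operators with coefficients with jumps at an interface in arbitrary dimension and application to the null controllability of linear parabolic equations.
\newblock {\em Arch. Ration. Mech. Anal.}, 195:953--990, 2010.

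\bibitem{LPT1}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
\newblock Boundary control of heat-heat cascades.
\newblock arXiv:2506.10497, 2025.

\bibitem{LPT2}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
\newblock Boundary output feedback stabilization of a cascade of $N$ heat equations.
\newblock arXiv:2506.10500, 2025.

\bibitem{LPT3}
H.~Lhachemi, C.~Prieur, and E.~Tr\'elat.
\newblock Null-controllable data for cascade heat equations: almost sharp spectral spaces and modal critical times.
\newblock arXiv:2610.14134, 2026.

\bibitem{LLR}
T.~Li, X.~Lu, and B.~Rao.
\newblock Exact boundary controllability and exact boundary synchronization for a coupled system of wave equations with coupled {R}obin boundary controls.
\newblock arXiv:2202.00760, 2022.

\bibitem{LR}
T.~Li and B.~Rao.
\newblock Approximate boundary synchronization by groups for a coupled system of wave equations with coupled {R}obin boundary conditions.
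\newblock arXiv:2202.00746, 2022.

\bibitem{LZ}
P.~Lissy and E.~Zuazua.
\newblock Internal observability for coupled systems of linear partial differential equations.
\newblock {\em SIAM J. Control Optim.}, 57:832--853, 2019.

\bibitem{Miller}
L.~Miller.
\newblock A direct {L}ebeau--{R}obbiano strategy for the observability of heat-like semigroups.
\newblock {\em Discrete Contin. Dyn. Syst. Ser. B}, 14:1465--1485, 2010.

\bibitem{Morrey}
C.~B. Morrey.
\newblock {\em Multiple integrals in the calculus of variations}.
\newblock Springer, 1966.

\bibitem{PW}
K.~D. Phung and G.~Wang.
\newblock An observability estimate for parabolic equations from a measurable set in time and its applications.
\newblock {\em J. Eur. Math. Soc.}, 15:681--703, 2013.

\bibitem{RdT}
L.~Rosier and L.~de~Teresa.
\newblock Exact controllability of a cascade system of conservative equations.
\newblock {\em C. R. Math. Acad. Sci. Paris}, 349:291--296, 2011.

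\bibitem{RWY}
Z.~Rudnick, I.~Wigman, and N.~Yesha.
\newblock Differences between {R}obin and {N}eumann eigenvalues.
\newblock {\em Comm. Math. Phys.}, 388:1603--1635, 2021.

\bibitem{TWK}
J.-Q. Tang, J.-M. Wang, and W.~Kang.
\newblock Boundary feedback stabilization of an unstable cascaded heat--heat system with different reaction coefficients.
\newblock {\em Systems Control Lett.}, 183:105684, 2024.

\bibitem{Vessella}
S.~Vessella.
\newblock A continuous dependence result in the analytic continuation problem.
\newblock {\em Forum Math.}, 11:695--703, 1999.

\end{thebibliography}

\end{document}
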